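# Unmonitored recursive maximum likelihood for moving averages: Logarithmic lower bounds for MA(q) and divergence with forgetting for MA(1)

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Recursive Maximum Likelihood (RML$_2$) when nothing is done to keep its estimates invertible. The data may come from any invertible ARMA process, or from a more general linear process, whose i.i.d. innovations have finite variance and a positive, bounded, continuous density. The fitted model may be correct or incorrect. For MA($q$) models of every order, the $n$th estimate lies next to the boundary of the invertibility region with probability at least $c(\log n)^{-\gamma}$, where $\gamma=1$ if $q=1$. Its mean squared error therefore decreases no faster than a power of $1/\log n$. For MA(1) with any forgetting factor less than one, failure is almost sure: the discounted sum of squared prediction errors tends to infinity along a set of times of density one. For the MA(1) algorithms of Cantor and Findley that lie strictly between Pseudolinear Regression and RML$_2$, the mean squared error decreases more slowly than every power of $1/n$.

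*AMS subject classifications:* primary 62M10; secondary 62L20, 93E12.

*Keywords and phrases:* time series, RML$_2$, monitoring, forgetting factor, misspecified models.

## 1. Introduction and overview

We are concerned with recursive estimation of the coefficient vector $\theta=(\theta^{(1)},\dots,\theta^{(q)})'$ of the moving average model

$$y_t=e_t+\theta^{(1)}e_{t-1}+\cdots+\theta^{(q)}e_{t-q}. \tag{1.1}$$

The model need not be correct. The target is an invertible $\theta$ that minimizes the mean squared one-step prediction error. RML$_2$ [4, 8] pursues this target by taking one Gauss–Newton step per observation. Its filters become unstable when the estimate leaves the invertibility region, so it is usually *monitored*: offending estimates are rejected, projected or reset.

Cantor and Findley [1] analyzed RML$_2$ for $q=1$ without monitoring. They treated it as the member $\beta=1$ of a family whose member $\beta=0$ is Pseudolinear Regression (PLR). They proved almost sure convergence under the hypothesis that $|\theta_t|\le K^*<1$ after some random time $k^*$, and they reported simulations in which monitoring eventually became unnecessary. This raises the question of what is lost when monitoring is omitted altogether.

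We show that a great deal is lost. Under assumptions (A1)–(A2) of Section 2, which hold for all Gaussian invertible ARMA processes, the unmonitored algorithm (3.1) satisfies

$$\mathbb E\min\{1,\|\theta_n-\theta^*\|^2\}\ \ge\ \frac{c}{(\log n)^{\gamma}} \tag{1.2}$$

for every order $q$, every fixed vector $\theta^*$ and all large $n$. For $q=1$ the exponent is $\gamma=1$. Thus the usual rate $1/n$ fails even for a correct Gaussian model and a bounded loss, however large the initial information matrix is chosen.

With exponential forgetting the failure is no longer confined to rare events. For $q=1$ and every forgetting factor $\lambda<1$, the criterion that the algorithm is designed to minimize,

$$V_t=\sum_{s=1}^t\lambda^{t-s}e_s^2, \tag{1.3}$$

almost surely tends to infinity along a set of times of density one.

Both results have the same source. Suppose the estimate is noninvertible while the prediction error happens to be $N$ times smaller than its gradient. The Gauss–Newton steps are then of size $1/N$, and the filters grow exponentially for a time of order $N$. We call this a *burst*. The estimate does return to the invertibility region, but only just, and by then the accumulated information exceeds $e^{cN}$. Without forgetting, the estimate is frozen for an exponentially long time.

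For $q=1$, a burst of size $N$ has probability at least $c/N$. Taking $N$ of order $\log n$ gives (1.2). With forgetting, the opportunity for a burst recurs, and the divergence of $\sum 1/N$ makes the mean duration infinite. For $q>1$ the main difficulty is to follow a burst to its end. We do this near an explicit family of seasonal solutions, along which relative perturbations grow only polynomially in $N$ although the signals grow exponentially.

Earlier positive results for RML$_2$ use monitoring or assume its effect. Hannan [4] and Ljung and Söderström [8] keep the estimates in a region of stable filters. Lai and Ying [6] prove consistency of a monitored version for correct models. Gerencsér [2, 3] obtains errors of order $n^{-1/2}$ in every $L^p$ for algorithms with resetting, under conditions on the associated differential equation and the truncation domain. Tadić [12] obtains almost sure rates on the event that the iterates remain stable. Landau et al. [7, Section 5.3.4] note the absence of global convergence results for the algorithm. By contrast, Solo [11] showed that a version of PLR needs no monitoring under a positive real condition.

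Related phenomena are known in adaptive filtering. The return of an unstable recursive filter to stability is the "self-stabilization" of Macchi and Jaïdane-Saïdane [9]. Johnson and Taylor [5] observed a related identifier stalling in simulations. We know of no earlier bound like (1.2), and of no earlier divergence theorem for (1.3).

Section 2 gives the assumptions and Section 3 the algorithm. The theorems are stated in Section 4, with preliminary results in Section 4.1 and proofs in Sections 4.2–4.4. Section 5 discusses their scope.

## 2. Assumptions

We assume the following throughout.

**(A1)** $y_t=\sum_{j\ge0}\kappa_j\epsilon_{t-j}$, where $\kappa_0=1$, $\sum_j j|\kappa_j|<\infty$, and $\kappa(z)=\sum_j\kappa_jz^j\ne0$ for $|z|\le1$.

**(A2)** The $\epsilon_t$ are i.i.d. with mean zero, finite variance, and a density that is bounded, continuous and everywhere positive.

Let $\mathcal F_t=\sigma(\epsilon_s,\ s\le t)$. By Wiener's lemma [14, Chapter VI], $1/\kappa(z)=1-\sum_{j\ge1}\pi_jz^j$ has absolutely summable coefficients, and hence so does its derivative. Thus $\sum j|\pi_j|<\infty$ and

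$$y_t=\epsilon_t+\sum_{j\ge1}\pi_jy_{t-j}. \tag{2.1}$$

Put $\bar\kappa=\sum|\kappa_j|$ and $\bar\pi=\sum|\pi_j|$. The processes

$$M_t=\sup_{k\ge1}\sum_{j\ge0}|\pi_{j+k}\,y_{t-j}|,\qquad Y_t=\sup_{j\ge0}\frac{|y_{t-j}|}{1+j}$$

are stationary, ergodic and a.s. finite. Two consequences of (2.1) will be used repeatedly.

**(F1)** We have $M_{t+k}\le M_t+\bar\pi\max_{1\le i\le k}|y_{t+i}|$. If $M_t\le B$, the conditional density of $y_{t+1}$ given $\mathcal F_t$ is at least some $c(B)>0$ on $[-B,B]$. Every nonempty open set of values of $(y_{t+1},\dots,y_{t+k})$ has positive conditional probability.

**(F2)** We have $y_{t+k}=\sum_{j<k}\kappa_j\epsilon_{t+k-j}+\mu_{t,k}$, where $\mu_{t,k}$ is $\mathcal F_t$-measurable and $|\mu_{t,k}|\le\bar\kappa M_t$. The event
$$\mathcal E_t=\{|\epsilon_{t+k}|\le k\text{ for all }k\ge1\}$$
is independent of $\mathcal F_t$ and has positive probability. On it, $|y_{t+k}|\le\bar\kappa(M_t+k)$ for all $k\ge1$.

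## 3. The recursive algorithm

Write $\mathbf e_t=(e_t,\dots,e_{t-q+1})'$ and $\boldsymbol\phi_t=(\phi_t,\dots,\phi_{t-q+1})'$. Unmonitored RML$_2$ with forgetting factor $0<\lambda\le1$ is defined for $t\ge2$ by

$$e_t=y_t-\theta_{t-1}'\mathbf e_{t-1}, \tag{3.1a}$$
$$\phi_t=e_t-\theta_{t-1}'\boldsymbol\phi_{t-1}, \tag{3.1b}$$
$$P_t=\lambda P_{t-1}+\boldsymbol\phi_{t-1}\boldsymbol\phi_{t-1}', \tag{3.1c}$$
$$\theta_t=\theta_{t-1}+P_t^{-1}\boldsymbol\phi_{t-1}e_t. \tag{3.1d}$$

The initial values are $\theta_1=0$, $e_1=\phi_1=y_1$, $e_t=\phi_t=0$ for $t\le0$, and $P_1=\varrho I$. Here $\varrho>0$ is arbitrary, and for $q=1$ we also allow $\varrho=0$. The case $q=1$, $\lambda=1$, $\varrho=0$ is exactly the algorithm of [1] with $\beta=1$.

We write $|\cdot|$ for the largest absolute entry of a vector or matrix, $\|\cdot\|$ for the $\ell^1$ norm of a vector, and $\mathbf i_j$ for the $j$th unit vector. Since $\boldsymbol\phi_{t-1}'P_t^{-1}\boldsymbol\phi_{t-1}\le1$,

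$$P_t\ge pI\quad\text{implies}\quad\|\theta_t-\theta_{t-1}\|\le(q/p)^{1/2}|e_t|. \tag{3.2}$$

For $q=1$, the family of [1] replaces (3.1b) by $x_t=y_t-\beta\theta_{t-1}x_{t-1}$ and $\phi_t=x_t-\theta_{t-1}\phi_{t-1}$, with $x_1=y_1$. Induction gives $(1-\beta)\phi_t=e_t-\beta x_t$, so this amounts to

$$\phi_t=e_t-\beta\theta_{t-1}\phi_{t-1}. \tag{3.3}$$

Set $v_t=e_t/\phi_t$ and $\chi_t=\phi_t^2/P_{t+1}\in[0,1]$. When $q=1$ and the denominators are nonzero, the recursion reads

$$\begin{aligned}w_t&=v_t-\frac{y_{t+1}}{\theta_t\phi_t},& v_{t+1}&=\frac{w_t}{\beta+w_t},\\ \phi_{t+1}&=-\theta_t\phi_t(\beta+w_t),\qquad&\theta_{t+1}&=\theta_t(1-\chi_tw_t).\end{aligned} \tag{3.4}$$

Except in Theorem 4.3 and its proof, $\beta=1$.

We also need some noise-free solutions for general $q$ and $\lambda=1$. Suppose that at some time
$$\mathbf e=\bar e_0\mathbf i_1,\qquad\boldsymbol\phi=u_0\bar e_0\mathbf i_1,\qquad\theta=-\alpha_0\mathbf i_q,\qquad P=p_0I,$$
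and that all later data vanish. After $k$ blocks of $q$ steps the state has the same form, with values given by

$$\bar e_{k+1}=\alpha_k\bar e_k,\quad u_{k+1}=u_k+1,\quad p_{k+1}=p_k+\bar\phi_k^2,\quad\alpha_{k+1}=\alpha_k\Big(1-\frac{h_k}{u_k}\Big). \tag{3.5}$$

Here $\bar\phi_k=u_k\bar e_k$ and $h_k=\bar\phi_k^2/p_{k+1}$. We call (3.5) a *seasonal solution* and put
$$r_k=\bar\phi_{k+1}/\bar\phi_k=\alpha_k(1+1/u_k).$$

## 4. The main theorems

**Theorem 4.1** (No forgetting, every order). *Assume (A1)–(A2), and consider (3.1) with $\lambda=1$. There are constants $c>0$ and $\gamma<\infty$, with $\gamma=1$ when $q=1$, such that the following hold for all large $n$.*

(a) *For each choice of sign,*
$$\mathbb P\Big\{\|\theta_s\pm\mathbf i_q\|\le(\log n)^{-1/2}\ \text{ for all }(\log n)^6\le s\le n\Big\}\ge\frac{c}{(\log n)^{\gamma}}. \tag{4.1}$$

(b) $\mathbb E\sum_{t\le n}e_t^2\ge e^{cn}$.

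Every $\theta^*$ is at distance at least one from $\mathbf i_q$ or from $-\mathbf i_q$, so (4.1) implies (1.2). For $q=1$ and any nonrandom $K^*<1$, it also shows that the stabilization time of [1] satisfies $\mathbb E\log(1+k^*)=\infty$.

**Theorem 4.2** (Forgetting, order one). *Assume (A1)–(A2), and consider (3.1) with $q=1$ and $0<\lambda<1$. With probability one, for every $K<\infty$,*

$$\frac1n\,\#\{t\le n:\ V_t\le K\ \text{ or }\ P_t\le K\}\longrightarrow0. \tag{4.2}$$

*In particular, neither $V_t$ nor $P_t$ is bounded in probability, and $n^{-1}\sum_{t\le n}|e_t|^p\to\infty$ a.s. for every $p>0$.*

**Theorem 4.3** (The intermediate algorithms). *Assume (A1)–(A2). Let $q=1$ and $\lambda=1$, and replace (3.1b) by (3.3) with $0<\beta<1$. For every $\delta>0$, each choice of sign and all large $n$,*
$$\mathbb P\{\pm\theta_n\ge\beta^2/200\}\ge n^{-\delta}.$$

### 4.1. Preliminary results

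The letters $c$ and $C$ denote positive nonrandom constants that may change from line to line. They may depend on the law of the data, on $q,\varrho,\lambda,\beta$, and on bounds fixed in the statement at hand. They do not depend on $n$, on time indices, or on the integer $N$, which is always taken sufficiently large.

We first quote two standard results. The first is the strong law for bounded martingale differences, applied along each residue class modulo $m$. The second is a case of the Kolmogorov–Rogozin inequality [10].

**Proposition 4.1.** *If the $X_t$ are uniformly bounded and $X_t$ is $\mathcal F_{t+m}$-measurable for a fixed $m$, then $n^{-1}\sum_{t\le n}(X_t-\mathbb E[X_t\mid\mathcal F_t])\to0$ a.s.*

**Proposition 4.2.** *Let $X_1,\dots,X_m$ be independent, with $\sup_x\mathbb P(|X_i-x|\le\delta)\le1/2$ for each $i$. Then for $L\ge\delta$ and an absolute constant $C$,*
$$\sup_x\mathbb P\Big(\Big|\sum_i X_i-x\Big|\le L\Big)\le \frac{CL}{\delta\sqrt m}.$$

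Fix $\Theta=100\bar\kappa$ and $A=4\Theta^2$. A seasonal solution is *admissible at level $N$* if $\bar e_0\ne0$ and

$$2\le|\alpha_0|\le A,\qquad N\le u_0\le AN,\qquad\bar\phi_0^2/A\le p_0\le\bar\phi_0^2. \tag{4.3}$$

**Lemma 4.1.** *A solution that is admissible at level $N$ has the following properties.*

(a) *The sign of $\alpha_k$ is constant, $|\alpha_k|$ decreases, and $|\alpha_k|\ge1-4N^{-1/2}$ for all $k$. For $k\le N/4$, $|\alpha_k|\ge3/2$.*

(b) *The maximum $H=\max_k|\bar e_k/\bar e_0|$ is attained at some $k_0$, and $H\ge e^{N/10}$.*

(c) *Let $T$ be the first $k>k_0$ with $|\bar e_k|\le H^{1/2}|\bar e_0|$. Then $T\le CN^4$, $|\alpha_T|\le1-cN^{-4}$, and $|\bar e_k|\ge|\bar e_0|$ for $k\le T$.*

*Proof.* Since $0<h_k/u_k\le1/N$, the sign is constant and $|\alpha_k|$ and $|r_k|$ decrease. Also $|\alpha_k|\ge2(1-k/N)$, which gives the last assertion of (a).

Put $\delta=N^{-1/2}$, and let $l$ be the first index, if any, with $|\alpha_l|\le1-2\delta$. For $k\ge l$ we have $|r_k|\le1-\delta$, and hence $h_k\le\bar\phi_k^2/\bar\phi_l^2\le(1-\delta)^{k-l}$. Thus $\sum_{k\ge l}h_k/u_k\le\delta$. As $|\alpha_l|\ge1-3\delta$, part (a) follows.

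We next show that $|\alpha_k|$ falls below one. Monotonicity of $|r_k|$ and $p_0\le\bar\phi_0^2$ give

$$\frac1{h_k}\le\sum_{j=0}^kr_k^{-2j}+r_k^{-2k}. \tag{4.4}$$

While $r_k^2\ge2$, this yields $h_k\ge1/2$ and therefore $|\alpha_k|\le A(u_0/u_k)^{1/2}$. So $r_k^2<2$ from some index $l'\le CN$ onward.

For $k\ge l'$ we have $h_k\ge1-r_k^{-2}$. This is trivial if $|r_k|\le1$. Otherwise it follows from (4.4) and $r_k^{-2k}\le\sum_{j>k}r_k^{-2j}$. Consequently,
$$|\alpha_{k+1}|u_{k+1}=|r_k|(u_k-h_k)\le|r_k|(u_k-1)+|r_k|^{-1}.$$
Square this, and use $|r_k|(u_k-1)\le|\alpha_k|u_k$ and $r_k^{-2}\le2$. For $X_k=(\alpha_k^2-1)u_k^2$ the result is

$$X_{k+1}\le X_k-1,\qquad k\ge l'. \tag{4.5}$$

Since $X_{l'}\le CN^2$, there is a $k_1\le CN^2$ with $X_{k_1}\le-N^2$. Then $|\alpha_k|\le1-cN^{-2}$ for all $k\ge k_1$.

It follows that $H$ is attained at some $k_0\le k_1$ and that $(3/2)^{N/4}\le H\le A^{k_1}$. This proves (b). It also gives $T\le k_1+CN^2\log H\le CN^4$. From $|\alpha_T|^{T-k_0}\le H^{-1/2}$ we get $|\alpha_T|\le e^{-1/T}$. Finally, $|\bar e_k|$ is unimodal and $|\bar e_T|\ge H^{1/2}|\bar e_0|/2$, which completes (c). $\square$

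Now let $\lambda=1$, and compare the actual recursion from a time $t_0$ onward with an admissible solution. At time $t=t_0+kq$, define relative errors $a(k),b(k),\tau(k)\in\mathbb R^q$ and a symmetric matrix $R(k)$ by

$$\begin{aligned}e_{t-q+j}&=\bar e_k(\delta_{jq}+a_j),&\phi_{t-q+j}&=\bar\phi_k(\delta_{jq}+b_j),\\ \theta_t^{(j)}&=-\alpha_k(\delta_{jq}+\tau_j),\qquad&P_t&=p_k(I+R),\end{aligned} \tag{4.6}$$

where $1\le j\le q$ and $\delta_{jq}$ is Kronecker's symbol. Set
$$\Delta_k=\max\{|a|,|b|,|\tau|,|R|\},\qquad\sigma_k=\max_{1\le j\le q}|y_{t+j}/\bar e_k|.$$
In the next lemma the index $k$ is suppressed, and a superscript $+$ refers to $k+1$.

**Lemma 4.2.** *Put $W_j=b_j+rb^+_{q-j}$ for $j<q$, and $W_q=2b_q$. If $\Delta+\sigma\le c$, then, with remainders bounded by $C(\Delta^2+\sigma)$,*

$$\begin{aligned}a^+&\doteq a+\tau,\\ b^+-a^+&\doteq\frac{u}{u+1}(b-a),\\ R^+_{ij}&\doteq(1-h)R_{ij}+hW_{q-|i-j|},\\ \tau_j^+&\doteq\tau_j+\frac h{u-h}\big(b_j-a_j+R^+_{jq}-W_j\big).\end{aligned} \tag{4.7}$$

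*Proof.* Divide the errors and the data by $\bar e_k$, the $\phi$'s by $\bar\phi_k$, and $P$ by $p_{k+1}$. The $q$ steps of the block become a smooth map that depends only on the parameters $\alpha$, $1/u$ and $h$. These range over a fixed compact set with $|\alpha|\ge1/2$ and $1-h\ge c$. The last bound follows from (4.3) for $k=0$, and from $p_k\ge\bar\phi_{k-1}^2$ for $k\ge1$. Taylor remainders are therefore uniform, and it suffices to compute the linear terms when the data vanish.

To order zero, $\boldsymbol\phi_{t+j-1}=\bar\phi\,\mathbf i_j$, and $P_{t+j}$ is diagonal with $j$th entry $p^+$. For $j<q$ the error $e_{t+j}$ is of first order. Hence, to first order, step $t+j$ changes only the $j$th coordinate of $\theta$. It follows for every $j\le q$ that, to first order,
$$e_{t+j}=\alpha\bar e\,(\delta_{jq}+a_j+\tau_j),\qquad\phi_{t+j}=e_{t+j}+\alpha\bar\phi\,(\delta_{jq}+b_j+\tau_j).$$
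These give the first two lines of (4.7).

To first order, the block adds $\phi_t^2$ to each diagonal entry of $P$, and $\phi_t(\phi_{t-d}+\phi_{t+d})$ to each entry at distance $d\ge1$ from the diagonal. This gives the third line.

For $j<q$, step $t+j$ adds $(\alpha h/u)a_j^+$ to $\theta^{(j)}$. At the last step, $\boldsymbol\phi_{t+q-1}=\bar\phi(\mathbf i_q+W-b)$, so the increment of $\theta$ is, to first order,
$$\frac{\alpha h}{u}\big\{(1+a_q^+)\mathbf i_q+W-b-R^+\mathbf i_q\big\}.$$
Adding the increments and using $\alpha^+=\alpha(1-h/u)$, we obtain
$$\Big(1-\frac hu\Big)\tau_j^+\doteq\tau_j-\frac hu\big(a_j^+-b_j+W_j-R_{jq}^+\big).$$
Substitution of $a^+\doteq a+\tau$ gives the fourth line. $\square$

Given an exponent $D$, say that the algorithm is *primed at level $N$* at time $t_0$ if some solution admissible at level $N$ has $|\bar e_0|\ge N^D$ and $\Delta_0\le N^{-D}$.

**Proposition 4.3.** *Let $\lambda=1$. There is a $D$, depending only on $q$ and $A$, with the following property. Suppose the algorithm is primed at level $N$ at time $t_0$, and $|y_{t_0+j}|\le Nj$ for all $j\ge1$. Then $|e_{t_0+kq}|\ge(3/2)^k$ for $k\le N/4$, and*

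$$\|\theta_s+\operatorname{sgn}(\alpha_0)\,\mathbf i_q\|\le5N^{-1/2}\qquad\text{for }\ t_0+N^5\le s\le t_0+e^{N/40}. \tag{4.8}$$

*Proof. Step 1: polynomial growth of the errors.* Suppose that $\Delta_0$ and the remainders in (4.7) are at most $\zeta$ for all $k<k'$, where $k'\le T$. We claim that

$$\Delta_k\le N^{D_0}\zeta\qquad(k\le k') \tag{4.9}$$

for some $D_0\ge4$ that depends only on $q$ and $A$.

Put $S_k=(T+1)\zeta+\max_{i\le k}|\tau(i)|$. For $k<k'$, the first two lines of (4.7) give
$$|b(k)-a(k)|\le2S_k,\qquad|a(k+1)-a(k)|+|b(k+1)-b(k)|\le CS_k.$$
Hence $|a(k+1)|+|b(k+1)|\le Cu_kS_k$. Because $|r_k-r_{k-1}|\le C/u_k$, it follows that $|W(k)-W(k-1)|\le CS_k$.

Let $Z_k=|R(k+1)\mathbf i_q-W(k)|$. Then $Z_0\le CS_0$, and the third line of (4.7) gives $Z_k\le(1-h_k)Z_{k-1}+CS_k$. Therefore
$$h_kZ_k\le h_kZ_{k-1}+CS_k\le Z_{k-1}-Z_k+2CS_k.$$
Divide by the increasing sequence $u_k$ and sum to get
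$$\sum_{i\le k}\frac{h_iZ_i}{u_i}\le C\sum_{i\le k}\frac{S_i}{u_i}.$$
The fourth line of (4.7) now yields
$$S_{k+1}\le2S_0+C\sum_{i\le k}\frac{S_i}{u_i}.$$
Since $\sum_{i\le T}1/u_i\le C\log N$, Gronwall's inequality gives $S_k\le N^C\zeta$. Bounds of the same form follow for $a$, $b$ and $W$. They follow for $R$ from $|R(k+1)|\le\max\{|R(k)|,|W(k)|\}+\zeta$. This proves (4.9).

*Step 2: the remainders.* Take $\zeta=N^{-2D_0-1}$ and $D=2D_0+8$. By Lemma 4.1(c), $\sigma_k\le N^{6-D}=\zeta/N$ for $k\le T$. If (4.9) holds at $k$, the remainder at $k$ is at most $C(N^{2D_0}\zeta^2+\zeta/N)\le\zeta$.

By induction, (4.9) holds up to $T$. Thus $\Delta_k\le N^{-5}$ for all $k\le T$. Together with Lemma 4.1(a), this proves the assertion about $e_{t_0+kq}$.

*Step 3: freezing.* Let $t_1=t_0+qT\le t_0+N^5$, $G=H^{1/2}|\bar e_0|$ and $\delta=N^{-5}$. By Lemma 4.1 and $p_T\ge\bar\phi_{k_0}^2$,
$$\|\theta_{t_1}\|\le1-2\delta,\qquad|\mathbf e_{t_1}|\le2G,\qquad P_{t_1}\ge HG^2I.$$
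For $t_1<s\le t_0+e^{N/40}$ we have $|y_s|\le G$. As long as $\|\theta\|\le1-\delta$, (3.1a) gives $|e_s|\le G/\delta$.

By (3.2), each step then moves $\theta$ by at most $CN^5e^{-N/20}$. The total over $e^{N/40}$ steps is less than $\delta$. So $\|\theta_s-\theta_{t_1}\|\le\delta$ throughout, and (4.8) follows from Lemma 4.1(a) and (c). $\square$

It remains to bound from below the probability of becoming primed.

**Proposition 4.4.** *Let $\lambda=1$ and $q\ge2$, and prescribe the sign of $\alpha_0$. There is a nonrandom $t_0\le C\log N$ such that, with probability at least $N^{-C}$, the algorithm is primed at level $N$ at time $t_0$ and $M_{t_0}\le C$.*

*Proof.* Let $\alpha_*=\pm3$ have the prescribed sign, and put
$$\mathbf A=\begin{pmatrix}\alpha_*&1\\0&\alpha_*\end{pmatrix},\qquad\mathbf b=\begin{pmatrix}1\\-8\alpha_*/9\end{pmatrix}.$$
The vectors $\mathbf b$ and $\mathbf{Ab}$ are linearly independent. By pole assignment [13], there is a vector $f$ for which $\mathbf A+\mathbf bf'$ is nilpotent. Choose a norm $|\cdot|_*$ on $\mathbb R^2$ in which this matrix has norm at most $1/2$. Choose $0<\omega\le1$ with $\omega|\mathbf b|_*\le1/4$.

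Let $\varepsilon$ be a small constant. The constants implicit in $O(\cdot)$ below do not depend on $\varepsilon$.

At a time $t\equiv1\pmod q$, write
$$x=\phi_t,\qquad\alpha=-\theta_t^{(q)},\qquad z_j=(\phi_{t-q+j},\,-x\theta_t^{(j)})'\quad(j<q).$$

Consider the data for which $e_1=1$, $e_{1+q}=-\alpha_*(\varrho+1)$, and all other errors vanish. From time $1+q$ on they give $\alpha=\alpha_*$, $z_j=0$ and $P_t=pI$ at the ends of blocks. Each block multiplies $x$ by $\alpha_*$, so $p/x^2\to1/8$. By continuity and (F1), at some fixed time there is positive probability that $x$ and $M_t$ are below fixed bounds and that
$$|x|\ge\varepsilon^{-2},\quad|\alpha-\alpha_*|\le\varepsilon/2,\quad|z_j|_*\le1,\quad|\mathbf e_t|\le1,\quad|P_t-pI|\le1,$$
for a number $p$ with $|p/x^2-1/8|\le\varepsilon$.

Starting from this event, run $K=\lceil(D+2)\log_2N\rceil$ further blocks. In block $k=0,\dots,K-1$, beginning at time $t$, require

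$$|e_{t+j}-f'z_j|\le\omega\quad(j<q),\qquad\Big|e_{t+q}-\frac{\alpha x}{2N+k}\Big|\le\omega. \tag{4.10}$$

Update $p$ by $p^+=p+x^2$. We claim that throughout these blocks

$$|z_j|_*\le1,\qquad|\alpha-\alpha_*|\le\varepsilon,\qquad|x^+/x-\alpha_*|\le3\varepsilon. \tag{4.11}$$

Assume this up to the start of block $k$. Then $|x|\ge2^k\varepsilon^{-2}$. Each earlier block, with its own value of $x$, added $x^2I+O(|x|)$ to $P$. Summing the geometric series gives
$$P_t=pI+O(|x|),\qquad p=x^2\big(\tfrac18+O(\varepsilon)\big).$$

For $j=1,\dots,q-1$ in turn, we have $\boldsymbol\phi_{t+j-1}=x\mathbf i_j+O(1)$, and hence
$$x(\theta_{t+j}-\theta_{t+j-1})=\tfrac89e_{t+j}\mathbf i_j+O(\varepsilon),$$
$$\phi_{t+j}=e_{t+j}+\alpha_*\phi_{t-q+j}-x\theta_t^{(j)}+O(\varepsilon).$$

At the last step of the block, $|e_{t+q}|\le\varepsilon|x|$ and

$$x^+=e_{t+q}+\alpha x+O(1). \tag{4.12}$$

This proves the third bound in (4.11).

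The off-diagonal entries of $P_{t+q}$ are $O(|x|)$, so the first $q-1$ entries of $P_{t+q}^{-1}\boldsymbol\phi_{t+q-1}$ are $O(x^{-2})$. The last step therefore changes $x\theta^{(j)}$ by $O(\varepsilon)$ for $j<q$. Altogether,
$$z_j^+=\mathbf Az_j+\mathbf b\,e_{t+j}+O(\varepsilon).$$
By (4.10), $|z_j^+|_*\le3/4+O(\varepsilon)\le1$.

The block changes $\alpha$ by $O(1/N+1/|x|)$. The total change over all blocks is $O(K/N+\varepsilon^2)\le\varepsilon/2$. This proves (4.11).

By (4.10) and (4.12), $e_t=x/(2N+k)+O(1)$ at the start of block $k$. Substitution in (3.1a) shows that each requirement in (4.10) confines the next observation to an interval of length $2\omega$. This interval is determined by the past and lies in a fixed bounded set. By (F1), all the requirements hold with conditional probability at least $c^{qK}\ge N^{-C}$, and $M_t$ remains bounded.

After the last block, take $\alpha_0=\alpha$, $\bar e_0=e_t$, $u_0=x/e_t$ and $p_0=p$. Then $|x|\ge N^{D+2}$, $u_0\in[N,3N]$ and $\Delta_0=O(1/|e_t|)\le N^{-D}$. So the algorithm is primed. $\square$

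For $q=1$ it is enough to tune a single innovation, which gives the exponent one. For $B\ge2$, let $\mathcal K_B$ be the set of times $t$ at which
$$\max\{|\theta_t|,|e_t|,|\phi_t|,P_t,M_t\}\le B\qquad\text{and}\qquad|\phi_t|\ge1/B.$$

**Proposition 4.5.** *Let $q=1$ and $0<\lambda\le1$. Fix $B$ and a sign. There is an integer $J\ge1$ such that, on $\{t\in\mathcal K_B\}$ and with $s=t+J$, the following hold together with conditional probability at least $c/N$ given $\mathcal F_t$.*

(a) *$|y_{s+k}|\le Ck$ for all $k\ge1$.*

(b) *For $0\le k\le N/100$, $\theta_{s+k}$ has the given sign, $|\phi_{s+k}|>B$, and both $|\theta_{s+k}|$ and $|\phi_{s+k+1}/\phi_{s+k}|$ lie in $[\Theta/2,2\Theta]$.*

(c) *$N\le\phi_{s+k}/e_{s+k}\le9N$ for $\log_2N\le k\le N/100$.*

*Proof. Step 1: leaving the invertibility region.* Choose $e_{t+1}$ so that $\theta_{t+1}$ has the given sign and modulus $\Theta$ or $\Theta+1$. The two choices produce values of $\phi_{t+1}$ that differ by $P_{t+1}/|\phi_t|\ge1/B$. So one of them has $|\phi_{t+1}|\ge1/(2B)$. Make that choice, and let the next $J-1$ errors vanish.

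The data required are bounded independently of $J$. By uniform continuity and (F1), with conditional probability at least $c$,
$$\Theta-1\le|\theta_s|\le\Theta+2,\qquad|\theta_se_s|\le1,\qquad F\le|\phi_s|\le C,\qquad M_s\le B_1.$$
Here $B_1$ does not depend on $J$, while $F>B$ can be made as large as we please by increasing $J$. Relabel time $s$ as $0$, and put $U=-\theta_0\phi_0$.

*Step 2: a truncated recursion.* Fix the innovations $\epsilon_k$, $k\ge2$, subject to $|\epsilon_k|\le k$. This is an event of positive probability. Put $B_2=\bar\kappa(B_1+1)$, and let $x=\epsilon_1$ vary over $[-24B_2,24B_2]$. By (F2),
$$|y_k-\kappa_{k-1}x|\le B_2k,\qquad|y_k|\le B_3k,$$
with $B_3$ independent of $F$. This gives (a).

Let $\ell_k=2^{-k}/10$, and let $\tilde w_k$ be $w_k$ truncated to $[-\ell_k,\ell_k]$. Modify (3.4) to
$$w_k=v_k+d_k,\qquad d_k=-\frac{y_{k+1}}{\theta_k\phi_k},\qquad v_{k+1}=w_k-\frac{\tilde w_k^2}{1+\tilde w_k},$$
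$$\phi_{k+1}=-\theta_k\phi_k(1+\tilde w_k),\qquad\theta_{k+1}=\theta_k(1-\chi_k\tilde w_k),$$
keeping (3.1c). This agrees with the true recursion until truncation first occurs.

Since $\sum\ell_k=1/5$, the modified recursion satisfies the bounds in (b) for all $k$, and $|\theta_k\phi_k|\ge(\Theta/2)^k|U|$. Hence

$$\sum_{i>k}|d_i|\le B_34^{-k}/|U|. \tag{4.13}$$

Choose $K$ with $\ell_K/4<1/N\le\ell_K/2$. Because $|v_{k+1}-w_k|\le\frac{10}9\ell_k|w_k|$, there are factors $g_i\in[1/2,2]$ with

$$w_K=g_kw_k+\sum_{k<i\le K}g_id_i,\qquad0\le k\le K. \tag{4.14}$$

For $k=0$ this gives $|Uw_K-g_0x|\le|x|/4+5B_2$, using $\Theta=100\bar\kappa$. So the range of the continuous function $x\mapsto w_K$ contains $[-1/|U|,1/|U|]$.

*Step 3: a Lipschitz bound.* Let $L_k$ be the Lipschitz constant of $w_k$ as a function of $x$. Let $\Lambda_k$ be the largest of the Lipschitz constants of $\log|\theta_k|$, $\log|\phi_k|$ and $\frac12\log P_{k+1}$. Then $L_0=1/|U|$ and $\Lambda_0=0$. The Lipschitz constant of $\chi_k$ is at most $4\Lambda_k$, and the recursion gives
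$$\Lambda_{k+1}\le2(\Lambda_k+L_k),\qquad L_{k+1}\le(1+3\ell_k)L_k+\frac{\bar\kappa+2B_3(k+2)\Lambda_{k+1}}{50^{k+1}|U|}.$$
If $F$ is large enough, induction yields $L_k\le1$ and $\Lambda_k\le2^{k+1}-2$ for all $k$.

Therefore the set of $x$ for which

$$\frac1{4N}\le w_K\le\frac1{2N} \tag{4.15}$$

has Lebesgue measure at least $1/(4N)$. By (A2) and Fubini's theorem, the event constructed so far has conditional probability at least $c/N$.

*Step 4: removing the truncation.* On this event, (4.13)–(4.15) give
$$|w_k|\le\frac1N+\frac{4B_34^{-k}}{|U|}\le\ell_k\qquad(k\le K)$$
when $F$ is large. No truncation has occurred, so (4.15) holds for the true recursion.

Continue with (3.4) for $K\le k\le N/100$. As long as $w_k\in[1/(8N),1/N]$, each step reduces $|\theta_k|$ by a fraction at most $1/N$. The bounds in (b) and the lower bound on $|\theta_k\phi_k|$ then persist. Moreover $|w_{k+1}-w_k|\le N^{-2}+|d_{k+1}|$, and these bounds sum to at most $1/(100N)+CN^{-2}$.

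So $w_k$ stays in the stated interval. Since $\phi_{k+1}/e_{k+1}=1+1/w_k$, parts (b) and (c) follow. $\square$

### 4.2. Proof of Theorem 4.1

We first verify the hypotheses of Proposition 4.3, for either sign and some $t_0\le C\log N$, with probability at least $cN^{-\gamma}$.

For $q\ge2$, intersect the event of Proposition 4.4 with $\mathcal E_{t_0}$ and use (F2).

For $q=1$, choose $B$ with $\mathbb P(1\in\mathcal K_B)>0$ and apply Proposition 4.5 at $t=1$. Put $t_0=s+\lceil(D+2)\log_2N\rceil$, and start the seasonal solution from the actual state at $t_0$. Then $\Delta_0=0$. Parts (b) and (c) give (4.3) and $|e_{t_0}|\ge N^D$. Part (a) gives $|y_{t_0+j}|\le Nj$. The probability is at least $c/N$.

To prove (a) of the theorem, take $N=\lceil40\log n\rceil$ in (4.8). To prove (b), take $N=n$ and $k=\lfloor n/(4q)\rfloor$. Then $t_0+kq\le n$, and $\mathbb Ee_{t_0+kq}^2\ge cn^{-\gamma}(3/2)^{2k}$. $\square$

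**Remark.** For the algorithm of [1], that is $q=1$ and $\varrho=0$, Theorem 4.1 needs only a density bounded away from zero near the origin, in addition to (A1) and i.i.d. innovations with mean zero and finite variance. Indeed, $\mathbb P(M_0\le1)>0$ still holds, so $B$ can be chosen to depend only on $\kappa$. The proof then uses a lower bound for the density only on one interval determined by $\kappa$. This can be arranged by rescaling the data, which leaves $\theta_t$ unchanged. Uniform innovations are therefore covered, and they satisfy all of the assumptions (D1)–(D4) of [1].

### 4.3. Proof of Theorem 4.2

Here $q=1$ and $\lambda<1$. The density of a set of times means its asymptotic density.

**Proposition 4.6.** *For each $B$, the set $\mathcal K_B$ has density zero a.s.*

*Proof.* Let $G_t$ be the number of consecutive times, beginning with $t+J$, at which $|\phi|>B$. By Proposition 4.5, for large integers $L$,
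$$\mathbb E[\min(G_t,L)\mid\mathcal F_t]\ge c\log L\qquad\text{on }\{t\in\mathcal K_B\}.$$

If $t,t'\in\mathcal K_B$ and $t'\ge t+J$, then $t'\ge t+J+G_t$. Hence no time belongs to more than $J$ of the intervals $[t+J,t+J+G_t)$ with $t\in\mathcal K_B$. It follows that
$$\sum_{t\le n,\ t\in\mathcal K_B}\min(G_t,L)\le J(n+J+L).$$
By Proposition 4.1, the upper density of $\mathcal K_B$ is at most $J/(c\log L)$. Let $L\to\infty$. $\square$

We must still exclude the possibility that $V_t$ is often small while $P_t$ is large. The next lemma is deterministic and deals with invertible values of the estimate.

**Lemma 4.3.** *Fix $K,B>0$ and $0<\eta<1$. The upper density of*
$$\mathcal S_R=\{t:\ V_t\le K,\ Y_t\le B,\ |\theta_{t-1}|\le1-\eta,\ P_t>R\}$$
*tends to zero as $R\to\infty$.*

*Proof.* Let $R$ be large, $t\in\mathcal S_R$ and $U=P_t^{1/2}$. We claim that there is an $H=H(t)\ge U$ with $H^{1/8}<t$ and

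$$P_{t-i}\ge\frac{(1+c)^i}{4H^2},\qquad0\le i\le H^{1/8}. \tag{4.16}$$

Since $P_t=\lambda^{t-1}\varrho+\sum_{j=1}^{t-1}\lambda^{j-1}\phi_{t-j}^2$, some $j<t$ satisfies $\lambda^{j-1}\phi_{t-j}^2\ge U^2/(4j^2)$. For this $j$,

$$P_{t-i}\ge\lambda^{-i}U^2/(4j^2),\qquad0\le i<j. \tag{4.17}$$

Take $H=\max(U,j)$. If $j>U^{1/8}$, then $H^{1/8}<j$, and (4.16) follows from (4.17).

Suppose instead that $j\le U^{1/8}$, and let $s=t-j$. We have $e_{t-i}^2\le K\lambda^{-i}$ for all $i\ge0$. Together with (3.2) and (4.17), this gives
$$|\theta_s|\le1-\eta+CU^{-3/4},\qquad|\phi_s|\ge U^{7/8}/2,\qquad|v_s|\le CU^{-7/8}.$$
Run the recursion backward from $s$, using the identities
$$\theta_r\phi_{r-1}=(1+\chi_{r-1})e_r-\phi_r,\qquad\theta_r-\theta_{r-1}=\frac{\chi_{r-1}e_r}{\phi_{r-1}},\qquad v_{r-1}=\frac{v_r-y_r/\phi_r}{1-v_r}.$$

Suppose that $|\theta_r|\le1-\eta/2$ and $|v_r|\le U^{-1/2}$. Then $r\ge2$, because $v_1=1$. The first identity gives $|\phi_{r-1}|\ge(1+\eta/4)|\phi_r|$. The second then gives $|\theta_r-\theta_{r-1}|\le U^{-1/2}$.

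For $r\ge t-U^{1/8}-1$ we have $|y_r|\le CU^{1/8}$, and so $|y_r/\phi_r|\le CU^{-3/4}$. The third identity therefore keeps $|v_r|$ below $CU^{-5/8}$, while the total change of $\theta$ is at most $CU^{-3/8}$. By backward induction, both suppositions hold over this whole range. For $j\le i\le U^{1/8}$ we conclude that
$$P_{t-i}\ge\phi_{t-i-1}^2\ge(1+\eta/4)^{2(i+1-j)}\lambda^{-(j-1)}U^2/(4j^2).$$
With (4.17), this proves the claim.

Now assign $t\in\mathcal S_R$ to class $l$ if $2^l\le H(t)<2^{l+1}$. If $t'<t$ are both in class $l$, then $P_{t'}<4^{l+1}$. By (4.16), either $t-t'\le Cl$ or $t-t'>2^{l/8}$. Class $l$ also has no element below $2^{l/8}$. So it has at most $Cl2^{-l/8}n$ elements in $[1,n]$. Summing over the $l$ with $2^{l+1}>R^{1/2}$ proves the lemma. $\square$

We can now prove (4.2). Fix $K$ and a large integer $m$. Let $\mathcal G_B$ be the set of $t>m+1$ for which
$$Y_t\le B,\qquad M_{t-1}\le B,\qquad|\phi_{t-1}|\ge1/B,\qquad|e_{t-i}|\ge1/B\quad(1\le i\le m).$$
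Both $e_t-\epsilon_t$ and $\phi_t-\epsilon_t$ are $\mathcal F_{t-1}$-measurable, and $\epsilon_t$ has a bounded density. By Proposition 4.1 and the ergodic theorem, the upper density of the complement of $\mathcal G_B$ tends to zero a.s. as $B\to\infty$.

Let $t\in\mathcal G_B$ and $V_t\le K$. Then $e_{t-m},\dots,e_t$ are bounded by a constant depending on $K,m,B$. So are
$$\theta_{t-i}=(y_{t-i+1}-e_{t-i+1})/e_{t-i},\qquad1\le i\le m.$$
There are three cases.

(i) *$P_t\le R$.* Then $t-1\in\mathcal K_{B'}$ for a suitable $B'$. Such times have density zero by Proposition 4.6.

(ii) *$P_t>R$ and $|\theta_{t-1}|\le1-1/m$.* By Lemma 4.3, the upper density of such times tends to zero as $R\to\infty$.

(iii) *$P_t>R$ and $|\theta_{t-1}|>1-1/m$.* The bounds just obtained give $P_{r+1}\le C(1+P_r)$ for $t-m<r<t$. So all of $P_{t-m+1},\dots,P_t$ are large when $R$ is large. By (3.2), $\theta$ then changes arbitrarily little over this interval. Thus, for large $R$, $\vartheta=\theta_{t-m}$ satisfies

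$$|\vartheta|\ge1-\frac2m,\qquad\Big|(-\vartheta)^me_{t-m}+\sum_{i=0}^{m-1}(-\vartheta)^iy_{t-i}\Big|\le K^{1/2}+1. \tag{4.18}$$

Given $\mathcal F_{t-m}$, the expression inside the second modulus is a constant plus $\sum_{i<m}c_i\epsilon_{t-i}$, where
$$c_i=(-\vartheta)^i\sum_{l\le i}\kappa_lz^l,\qquad z=-1/\vartheta.$$
For $m/2\le i<m$, the last sum differs by $O(1/m)$ from $\kappa(z/\max\{1,|z|\})$, by (A1). Hence these $|c_i|$ are bounded below by a constant that depends only on $\kappa$.

By Proposition 4.2, (4.18) has conditional probability at most $C_Km^{-1/2}$, where $C_K$ does not depend on $m$, $B$ or $R$. By Proposition 4.1, the same number bounds the upper density of case (iii).

Let $R$, then $B$, then $m$ tend to infinity. This shows that $\{t:V_t\le K\}$ has density zero a.s.

Next suppose that $P_{t+2}\le K$. Then $P_t$, $\phi_{t-1}$, $\phi_t$ and $\phi_{t+1}$ are bounded. Outside a set of small upper density, we also have $|y_{t+1}|,M_t\le B$ and $|\phi_{t-1}|,|\phi_t|\ge1/B$. The product
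$$\theta_t(e_t+\phi_t)=y_{t+1}-\phi_{t+1}$$
is then bounded. Its two factors equal
$$(1+\chi_{t-1})\theta_{t-1}+\chi_{t-1}\phi_t/\phi_{t-1}\qquad\text{and}\qquad2\phi_t+\theta_{t-1}\phi_{t-1}.$$
Both are large when $|\theta_{t-1}|$ is large. So $\theta_{t-1}$, $\theta_t$ and $e_t$ are bounded, and $t\in\mathcal K_{B'}$ for a suitable $B'$. Proposition 4.6 completes the proof of (4.2).

Taking expectations in (4.2) shows that neither $V_t$ nor $P_t$ is bounded in probability. For $0<p\le2$, the last assertion of the theorem follows from $V_t^{p/2}\le\sum_j\lambda^{jp/2}|e_{t-j}|^p$. For $p>2$ it then follows from Jensen's inequality. $\square$

### 4.4. Proof of Theorem 4.3

Fix a large number $\Gamma$. In this proof $c$ and $C$ do not depend on $\Gamma$.

Consider data for which $y_1=1$, $\theta_2=\pm\Gamma$, and the later errors vanish. These data are zero after time $3$, and the contribution of remote observations to $M_t$ tends to zero. By continuity and (F1), there is a fixed time, relabeled $0$, at which with positive probability
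$$|\theta_0\mp\Gamma|\le1,\qquad|e_0|\le1/\Gamma,\qquad|\phi_0|\ge1,\qquad M_0\le1.$$

Require $|e_k|\le1/\Gamma$ for $1\le k\le K$. By (3.3) and (3.2), this gives $|\phi_k|\ge\Gamma^{k/2}$, $|\theta_k\mp\Gamma|\le2$ and $|y_k|\le3$. Require next that $1\le|e_{K+1}|\le2$, that $e_{K+1}$ have the sign of $-\theta_K\phi_K$, and that $\mathcal E_{K+1}$ occur.

By (F1) and (F2), these requirements have conditional probability at least $c(c/\Gamma)^K$. They imply
$$0<v_{K+1}\le\Gamma^{-K/2},\qquad|y_{K+1+i}|\le Ci\quad(i\ge1).$$

From then on, while $|\theta_k|\ge\Gamma/2$, induction in (3.4) gives
$$|y_{k+1}|\le\tfrac12|\theta_ke_k|,\qquad|e_{k+1}|\ge\Gamma^{1/2}|e_k|,\qquad0<w_k\le2v_k,\qquad0<v_{k+1}\le2v_k/\beta.$$
Let $K'$ be the largest integer with $(2/\beta)^{K'}\le\Gamma^{K/4}$. During the next $K'$ steps we have $v_k\le\Gamma^{-K/4}$, so for large $K$ the condition $|\theta_k|\ge\Gamma/2$ persists. After these steps $|\phi|\ge|e|\ge\Gamma^{K'/2}$.

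Since $K'\ge cK\log\Gamma$, the last bound is at least $n^{20}$ if we take $K=\lceil C\log n/(\log\Gamma)^2\rceil$. For large $n$, the event constructed has probability at least $n^{-C/\log\Gamma}$. This exceeds $n^{-\delta}$ when $\Gamma$ is large enough.

It remains to follow the recursion on this event up to time $n$. We have $|y_k|\le Cn$. Let $T$ be the first subsequent time at which $|e_T|<n^{10}$. We claim that until then $\theta_k$ keeps its sign and
$$0<v_k\le1-\beta/2,\qquad|\theta_k|\ge\beta^2/100.$$

Indeed, these bounds give $w_k=v_k(1+O(n^{-9}))$, so $0<w_k\le1-\beta/4$. It follows that $v_{k+1}\le1/(1+\beta)\le1-\beta/2$ and $\beta/4\le\theta_{k+1}/\theta_k\le1$. Once $|\theta_k|\le1/4$, each step at least halves $|\phi|$, so $\chi_{k+i}\le4^{-i}$. Hence $|\theta|$ never falls below
$$\tfrac14(\beta/4)^2\prod_{i\ge1}(1-4^{-i})\ge\beta^2/100.$$
This proves the claim by induction, and with it the theorem if $T\ge n$.

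If $T<n$, then $|e_T|<|e_{T-1}|$ implies $|\theta_T|\le|\theta_{T-1}|\le1+Cn^{-9}$. Also $P_T\ge n^{40}$. As long as $|\theta_k|\le1+1/n$, (3.1a) gives $|e_k|\le n^{11}$. By (3.2), $\theta$ then moves by at most $n^{-8}$ in all, so these bounds persist up to time $n$. Thus $\pm\theta_k\ge\beta^2/200$ for all $0\le k\le n$. $\square$

## 5. Discussion

Theorem 4.1 concerns probabilities at time $n$, so it does not conflict with the almost sure convergence theorem of [1]. It shows that no pathwise result for the unmonitored algorithm can be upgraded to a polynomial bound on its risk. Bounds like those of [2, 3] require some intervention in the recursion. Nor is it enough to check the final estimate for invertibility, since the frozen estimates of Proposition 4.3 are invertible.

With forgetting, the effect of monitoring is plain. If an MA(1) estimate is truncated to $[-K^*,K^*]$ with $K^*<1$, then $|e_t|\le\sum_j(K^*)^j|y_{t-j}|$ and $\sup_t\mathbb EV_t<\infty$. Without the truncation, Theorem 4.2 applies however close $\lambda$ is to one.

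Cantor and Findley concluded that, within their family, generally only RML$_2$ has optimal limits under misspecification. Theorems 4.1 and 4.3 add that, without monitoring and under (A1)–(A2), PLR is the only member that can have polynomially decreasing mean squared error.

The results have several limitations.

- They are lower bounds. We have not proved matching upper bounds, and for $q\ge2$ we have not computed $\gamma$.
- Our constants are very small, so the proofs do not indicate how often bursts occur at ordinary sample sizes.
- Theorem 4.2 uses the exponent one in Proposition 4.5, and we have not extended it to $q\ge2$.
- The proofs concern the recursions (3.1) and (3.3). They do not cover fitted autoregressive terms, a posteriori residuals, or, for $q\ge2$, separate filtering of each coordinate of the gradient.
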